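# Strengthening the Theorem of Singh and Lau on Bounded Degree Spanning Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 2007, Singh and Lau showed that a fractional spanning tree satisfying integral degree bounds $d(v)$ can be rounded, at no increase in cost, to a spanning tree with degrees at most $d(v)+1$. We prove that the same can be done in polynomial time when the fractional degrees are as large as $d(v)+\frac1{80}$. The result concerns upper degree bounds and holds for the bases of any matroid on the edge set of a graph. It follows that the additive integrality gap of the minimum degree spanning tree LP is bounded away from two. Moreover, for a feasible instance of the minimum bounded degree spanning tree problem, we find a tree that violates each bound by at most one unit and costs at most $\frac{79}{80}\mathrm{OPT}(d)+\frac1{80}\mathrm{OPT}(d+1)$, where $\mathrm{OPT}(d)$ is the optimal cost for the bounds $d$.

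## 1 Introduction

An instance of the minimum bounded degree spanning tree (MBDST) problem consists of a graph $G=(V,E)$, costs $c\colon E\to\mathbb Q$ and bounds $d\colon V\to\mathbb Z_{\ge0}$. The task is to find a cheapest spanning tree in which every vertex $v$ has degree at most $d(v)$. We write $\mathrm{OPT}(d)$ for its cost. For real bounds $b$, we write $\mathrm{LP}(b)$ for the value of the relaxation

$$
\min\{c^\top x \mid x\in P_{ST}(G),\ x(\delta(v))\le b(v)\ \ \forall v\in V\}.
$$

Here, $P_{ST}(G)$ is the spanning tree polytope, $\delta(v)$ is the set of edges at $v$, and $x(S)=\sum_{e\in S}x(e)$.

Deciding feasibility of MBDST is NP-hard, so one allows the bounds to be violated. Fürer and Raghavachari [9] achieved a violation of one unit in the absence of costs. Goemans [10] obtained a tree of cost at most $\mathrm{LP}(d)$ with violation two, and Singh and Lau [15] reduced the violation to one. Bansal, Khandekar and Nagarajan [1] gave a short proof of this theorem, and Király, Lau and Singh [13] extended it to matroids.

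The theorem of Singh and Lau is usually regarded as the last word on MBDST, because the violation cannot be removed. This argument applies only to integral bounds. Given an arbitrary point $x\in P_{ST}(G)$, the theorem yields a tree with degrees at most $\lceil x(\delta(v))\rceil+1$. A vertex whose fractional degree is slightly above an integer may therefore gain almost two units. Such points arise from approximate LP solvers [5] and from connectivity assumptions, and the same ceiling appears in the guarantees of recent fast algorithms [3]. Fractional degree bounds are also central to the work of Chestnut, Nägele and Zenklusen [6], who used them to construct extreme points that refute a conjecture of Goemans.

In this work, we show that the loss of almost two units is not necessary. Throughout, we fix

$$\varepsilon:=\tfrac1{80}.$$

Graphs may have parallel edges but no loops, and $P(M)$ denotes the base polytope of a matroid $M$.

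**Theorem 1.** *Let $G=(V,E)$ be a graph, let $M$ be a matroid on $E$ given by an independence oracle, and let $d\colon V\to\mathbb Z_{\ge0}$. Assume that*

$$P_\varepsilon:=\{x\in P(M)\mid x(\delta(v))\le d(v)+\varepsilon\ \ \forall v\in V\}$$

*is non-empty. Then, for any $c\colon E\to\mathbb Q$, one can find in polynomial time a basis $T$ of $M$ with*

$$c(T)\le\min_{x\in P_\varepsilon}c^\top x\qquad\text{and}\qquad |T\cap\delta(v)|\le d(v)+1\quad\forall v\in V.$$

*In particular, every point of $P_\varepsilon$ is a convex combination of indicator vectors of bases that satisfy these degree bounds.*

With $0$ in place of $\varepsilon$, this is the result of [15, 13]. To our knowledge, it was not known for any positive constant, even for spanning trees without costs.

Choosing $d(v)=\lceil x(\delta(v))-\varepsilon\rceil$, we see that every $x\in P_{ST}(G)$ is a convex combination of spanning trees $T$ with

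$$\deg_T(v)\le\lceil x(\delta(v))-\varepsilon\rceil+1<x(\delta(v))+2-\varepsilon\qquad\forall v\in V.\tag{1}$$

Thus the smallest maximum degree of a spanning tree exceeds its fractional counterpart by less than $2-\varepsilon$.

Theorem 1 also improves the guarantee for MBDST with integral bounds. A constant fraction of the savings that the extra unit of degree makes possible can be collected in polynomial time.

**Corollary 2.** *Given an MBDST instance whose relaxation is feasible, one can find in polynomial time a spanning tree $T$ with $\deg_T(v)\le d(v)+1$ for all $v\in V$ and*

$$c(T)\le(1-\varepsilon)\,\mathrm{LP}(d)+\varepsilon\,\mathrm{LP}(d+1).$$

*This bound is strictly smaller than $\mathrm{LP}(d)$ unless $\mathrm{LP}(d)$ is the cost of an unconstrained minimum spanning tree. If the instance is feasible, the bound is at most $(1-\varepsilon)\,\mathrm{OPT}(d)+\varepsilon\,\mathrm{OPT}(d+1)$.*

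A further consequence is graph-theoretic.

**Corollary 3.** *Let $k\ge1$. Every $k$-edge-connected graph $G$ has a spanning tree $T$ with $\deg_T(v)\le\lceil \deg_G(v)/k-\varepsilon\rceil+2$ for all $v\in V$. If $G$ has $k$ edge-disjoint spanning trees, then $+2$ can be replaced by $+1$.*

Hasanvand [12] proved the bounds $\lceil(\deg_G(v)-2)/k\rceil+2$ and $\lceil(\deg_G(v)-1)/k\rceil+1$ in these two settings. Corollary 3 improves both for large $k$. For example, a $k$-edge-connected graph has a spanning tree of maximum degree at most three whenever its own maximum degree is at most $\frac{81}{80}k$. The earlier bound gives this for maximum degree up to $k+2$.

We briefly describe the approach. Following [6], we call $z(e):=1-x(e)$ the *spare* of an edge $e$. Iterative relaxation drops the degree constraint at $v$ once at most $d(v)+1$ edges at $v$ remain in the support of $x$. For integral bounds, a vertex whose constraint cannot be dropped has at least two units of spare on its support edges. Splitting each spare equally between the endpoints gives one unit to every remaining constraint. This is just enough for the counting argument of [1, 13]. With bounds $d+\varepsilon$, a vertex may receive only $1-\varepsilon/2$, and the argument fails.

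Splitting the spares ignores that an edge leaving the support helps both of its endpoints. We exploit this through small stars. The centre of a star promises its neighbours amounts that depend affinely on $x$. It may promise so much that less than one unit remains for itself. However, the promises shrink together with the total spare of the star, in such a way that the centre either recovers its full share or sees one of its edges leave the support. Until then, the centre does not need to be counted.

The splitting of spares is taken from the weak form of Goemans' conjecture studied in [6], and our counting builds on the fractional tokens of [1]. Degree constraints have been replaced during iterative rounding before, by Zenklusen [16] and by Linhares, Olver, Swamy and Zenklusen [14]. Our result is also similar in spirit to the improvements of the Beck–Fiala theorem by Bednarchak and Helm [2] and by Bukh [4], which treat the nearly tight cases of a counting argument separately.

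The paper is organised as follows. Section 2 introduces the linear programs used by the algorithm, along with three rules for simplifying them. Section 3 shows that a new star can be created whenever no rule applies, and then proves the results stated above.

We use the standard description

$$P(M)=\{x\in\mathbb R^E_{\ge0}\mid x(S)\le r(S)\ \ \forall S\subseteq E,\ \ x(E)=r(E)\},$$

where $r$ is the rank function of $M$. Separation over $P(M)$ takes polynomial time [7]. Hence one can compute in polynomial time an optimal extreme point of $P(M)$ intersected with explicitly given rational linear constraints [11].

## 2 Replacing Degree Constraints by Constraints on Spares

Fix $G$, $M$ and $d$ as in Theorem 1. The algorithm maintains a partition $E=E_0\,\dot\cup\,E_1\,\dot\cup\,F$ into edges fixed to $0$, edges fixed to $1$, and *free* edges. We write $\delta_F(v):=\delta(v)\cap F$. The *excess* of a vertex $v$ is

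$$a(v):=|\delta(v)\setminus E_0|-d(v)-1.$$

We call $v$ *finished* if $a(v)\le0$. A finished vertex has degree at most $d(v)+1$ however the free edges are rounded.

A *configuration* consists of such a partition and the following data.

- Every unfinished vertex has one of three types. It is *plain*, *secured*, or a *centre*. Finished vertices have no type.
- Every free edge has one of three types. It is *halved*, or it is *owned* by one of its endpoints, or it is a *spoke* of exactly one of its endpoints, which must be a centre.
- Every spoke $e$ has a rational weight $w(e)>0$.

We denote the set of spokes of a centre $u$ by $J_u$, and we require three properties.

**(C1)** Secured vertices and centres have excess $1$.

**(C2)** All free edges at a plain vertex are halved.

**(C3)** For every centre $u$ and every $e\in J_u$, we have $w(J_u\setminus\{e\})<1$.

Let $\rho:=1/(1-\varepsilon)=\frac{80}{79}$. For $x\in\mathbb R^E$ and $z=1-x$, the *surplus* of a centre $u$ is

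$$\sigma_u:=z(J_u)-\rho .$$

The *payment* of a free edge $e=uv$ to its endpoint $v$ is

$$
p(e,v):=\begin{cases}
z(e)/2&\text{if $e$ is halved},\\
z(e)&\text{if $e$ is owned by $v$},\\
w(e)\,\sigma_u&\text{if $e$ is a spoke of $u$},\\
0&\text{otherwise.}
\end{cases}
$$

Surpluses and payments are affine functions of $x$. Note that (C3) allows $w(J_u)>1$, so the spokes of a centre may pay out more than its surplus.

The polytope $Q$ of a configuration consists of all $x\in P(M)$ that are $0$ on $E_0$, are $1$ on $E_1$, and satisfy

$$x(\delta(v))\le d(v)+\varepsilon\qquad\text{for all plain $v$},\tag{2}$$

$$\sum_{e\in\delta_F(v)}p(e,v)\ge\rho\qquad\text{for all secured $v$},\tag{3}$$

$$\sigma_u\ge0\quad\text{and}\quad w(e)\,\sigma_u\le z(e)\ \ \forall e\in J_u\qquad\text{for all centres $u$}.\tag{4}$$

Only plain vertices retain a degree constraint. We record two facts about points $x\in Q$. First, by (4), all payments are non-negative and

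$$p(e,u)+p(e,v)\le z(e)\qquad\text{for all } e=uv\in F.\tag{5}$$

Second, by (2), every plain vertex $v$ satisfies

$$z(\delta_F(v))=|\delta(v)\setminus E_0|-x(\delta(v))\ge a(v)+1-\varepsilon.\tag{6}$$

The next lemma shows that it suffices to reach a configuration without free edges.

**Lemma 4.** *If $F=\emptyset$ and $Q\neq\emptyset$, then $E_1$ is a basis of $M$ with $|E_1\cap\delta(v)|\le d(v)+1$ for all $v\in V$.*

*Proof.* The only possible point of $Q$ is the indicator vector of $E_1$, so $E_1$ is a basis. A plain vertex has a free edge by (6), a secured vertex has one by (3), and a centre has one by (4). Hence all vertices are finished. $\square$

Given a configuration and a point $x\in Q$, we simplify the configuration by the first of the following rules that applies.

**(R1)** If $\sigma_u=0$ for a centre $u$, then $u$ becomes secured and becomes the owner of all its spokes.

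**(R2)** If $w(e)\sigma_u=z(e)$ for a spoke $e=uv$ of $u$, then $v$ becomes the owner of $e$. The weights of the other spokes of $u$ are divided by $1-w(e)$.

**(R3)** If $x(e)\in\{0,1\}$ for a free edge $e$, then $e$ is moved to $E_{x(e)}$. If this finishes a centre, then each remaining spoke of that centre becomes owned by its other endpoint.

**Lemma 5.** *Applying a rule yields a configuration whose polytope contains $x$.*

*Proof.* No rule creates a plain vertex or changes the type of a halved edge that remains free, so (C2) is preserved. Excesses never increase, and only centres become secured, so (C1) is preserved. Constraints of type (2) remain unchanged or disappear. We check (C3), (3) and (4).

In (R1), the spokes of $u$ paid $0$ to their other endpoints, so no payment decreases. Afterwards, these edges pay $z(J_u)=\rho$ to $u$, which gives (3) at $u$.

In (R2), we have $z(J_u)\ge\rho>1$, so $|J_u|\ge2$. Hence (C3) implies $w(e)<1$, and the rule is well defined. We mark the new quantities by primes. The new surplus is

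$$\sigma'_u=\sigma_u-z(e)=(1-w(e))\,\sigma_u\ge0.$$

Thus $w'(f)\sigma'_u=w(f)\sigma_u$ for every remaining spoke $f$ of $u$. The payment of $e$ to $v$ is unchanged as well, so (3) and (4) still hold. Moreover, for $f\in J'_u$,

$$w'(J'_u\setminus\{f\})=\frac{w(J_u\setminus\{f\})-w(e)}{1-w(e)}<1,$$

which is (C3).

In (R3), suppose first that $x(e)=1$. Then $z(e)=0$, so $e$ makes no payment by (5). It is not a spoke, because (R2) does not apply. No excess changes, so all conditions remain valid.

Now suppose that $x(e)=0$. The excess of both endpoints drops by one. By (C1), an endpoint that was secured or a centre becomes finished, and its constraints disappear. In particular, if $e$ was a spoke, its centre is now finished. The centres that remain keep their spokes and weights. A payment to a vertex that remains secured changes only if it comes from a spoke $f$ of a newly finished centre $u$. It then changes from $w(f)\sigma_u$ to $z(f)$, which is not a decrease by (4). $\square$

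## 3 Creating New Centres

### 3.1 Finding a Candidate

We now consider an extreme point $x$ of $Q$ to which no rule applies. We call a plain vertex *light* if its excess is $1$, and *heavy* if its excess is at least $2$. A *candidate* is a light vertex $u$ such that $|\delta_F(u)|\le4$ and no free edge $e$ with $z(e)\ge\frac3{25}$ joins $u$ to a heavy vertex.

**Lemma 6.** *Let $F\ne\emptyset$, and let $x$ be an extreme point of $Q$ to which no rule applies. Then there is a candidate.*

*Proof.* Since no rule applies, all inequalities in (4) are strict, and $0<z(e)<1$ for all $e\in F$. Let $N$ be the number of vertices that are plain or secured. We give each free edge $e$ a token of value

$$\tau(e):=(1-2\varepsilon)\,z(e)+\varepsilon,$$

and we first show that $\tau(F)\le N$.

Call a set $S\subseteq E$ *tight* if $x(S)=r(S)$. By submodularity, the tight sets are closed under union and intersection. Let $\emptyset=S_0\subsetneq S_1\subsetneq\dots\subsetneq S_\ell=E$ be a maximal chain of tight sets. Every tight set $S$ is a union of differences $S_i\setminus S_{i-1}$, since otherwise some set $(S\cap S_i)\cup S_{i-1}$ would extend the chain.

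Let $C_1,\dots,C_q$ be the non-empty sets of the form $(S_i\setminus S_{i-1})\cap F$. Let $L$ be the space of vectors $y\in\mathbb R^E$ that vanish outside $F$ and satisfy $y(C_j)=0$ for all $j$. A sufficiently small step from $x$ in any direction $y\in L$ stays in $P(M)$, preserves the fixed edges, and preserves (4). If $\dim L>N$, then some non-zero $y\in L$ also leaves the left-hand sides of all $N$ constraints (2) and (3) unchanged. This is impossible at an extreme point, so $\dim L\le N$.

Each $x(C_j)$ is a positive integer, and $x$ is fractional on every edge of $C_j$. Therefore, $|C_j|-1\ge z(C_j)$ and $|C_j|-1\ge|C_j|/2$. Combining these inequalities with coefficients $1-2\varepsilon$ and $2\varepsilon$ gives $|C_j|-1\ge\tau(C_j)$. Hence

$$0<\tau(F)\le\sum_{j=1}^q(|C_j|-1)=\dim L\le N.\tag{7}$$

We now distribute the tokens. From each edge $e\in\delta_F(v)$, a vertex $v$ receives the following fraction of $\tau(e)$:

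- $p(e,v)/z(e)$, if $v$ is secured;
- $\frac7{20}$, if $v$ is heavy;
- $\frac{13}{20}$, if $v$ is light and the other endpoint of $e$ is heavy;
- $\frac12$, if $v$ is light and the other endpoint of $e$ is not heavy.

Centres and finished vertices receive nothing. By (5) and (C2), no edge gives away more than its token.

Since $z(e)<1$, we have $\tau(e)>(1-\varepsilon)z(e)=z(e)/\rho$. By (3), every secured vertex therefore receives more than $1$. By (6), every heavy vertex receives more than $\frac7{20}(1-\varepsilon)(3-\varepsilon)>1$.

Let $v$ be light, and let $m:=|\delta_F(v)|$. By (6), we have $z(\delta_F(v))\ge2-\varepsilon$, and thus $m\ge2$. Half of the tokens at $v$ amount to at least

$$\tfrac12\big((1-2\varepsilon)(2-\varepsilon)+m\varepsilon\big)=1+\tfrac{m-5}2\,\varepsilon+\varepsilon^2 .$$

This exceeds $1$ if $m\ge5$, and it exceeds $1-\frac32\varepsilon$ in any case. If a free edge $e$ with $z(e)\ge\frac3{25}$ joins $v$ to a heavy vertex, then $v$ receives an additional amount of

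$$\tfrac3{20}\,\tau(e)\ge\tfrac3{20}\left(\tfrac{39}{40}\cdot\tfrac3{25}+\tfrac1{80}\right)=0.019425>0.01875=\tfrac32\varepsilon .$$

So every light vertex that is not a candidate receives more than $1$.

By (7), we have $N\ge1$. If there were no candidate, the distribution would give $\tau(F)>N$, contradicting (7). $\square$

### 3.2 Choosing Spokes and Weights

By (C2) and (6), the payments to a light vertex sum to at least $1-\varepsilon/2$. To become secured, it thus needs an additional payment of at most

$$\eta:=\rho-1+\tfrac\varepsilon2=\tfrac1{79}+\tfrac1{160}<0.019 .$$

We show that a candidate can become a centre while paying this additional amount along each of its spokes.

**Lemma 7.** *Let $x\in Q$ be a point to which no rule applies, and let $u$ be a candidate. Then one can compute in polynomial time a configuration whose polytope contains $x$ and in which $u$ is a centre with at most four spokes, whose weights are multiples of $\frac1{3000}$ in $(0,1)$. The only other change is that some plain vertices may become secured.*

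*Proof.* Let $1>z_1\ge z_2\ge z_3\ge z_4\ge0$ be the spares of the edges in $\delta_F(u)$, padded with zeros if there are fewer than four. By (6), their sum is at least $2-\varepsilon$. We claim that there is $k\in\{2,3,4\}$ with

$$z_k\ge\frac k{25}+\sum_{i>k}z_i.\tag{8}$$

Otherwise, we successively obtain $z_4<\frac4{25}$, $z_3<\frac7{25}$ and $z_2<\frac{13}{25}$. The four spares would then sum to less than $1+\frac{24}{25}<2-\varepsilon$.

Fix such a $k$, and let $J$ consist of the $k$ edges with spares $z_1,\dots,z_k$. Every $e\in J$ satisfies

$$z(e)\ge\tfrac3{25}.\tag{9}$$

For $k\ge3$, this follows from (8). For $k=2$, it follows from $3z_2\ge z_2+z_3+z_4>1-\varepsilon$.

Let $\sigma:=z(J)-\rho$. By (8), every $e\in J$ satisfies $z(J)+z(e)\ge2-\varepsilon+\frac k{25}$. Consequently,

$$\sigma-\sum_{f\in J\setminus\{e\}}\left(\frac{z(f)}2+\frac1{50}\right)=\frac{z(J)+z(e)}2-\rho-\frac{k-1}{50}\ \ge\ \frac1{50}-\eta\ >\ 0.\tag{10}$$

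In particular, $\sigma>0$. We also have $\sigma<3$, because $z(J)<4$ and $\rho>1$.

For $e\in J$, let $w(e)$ be the smallest multiple of $\frac1{3000}$ with $w(e)\sigma\ge z(e)/2+0.019$. As $\sigma/3000<0.001$, we get

$$\frac{z(e)}2+\eta\ \le\ w(e)\,\sigma\ \le\ \frac{z(e)}2+\frac1{50}\ \le\ z(e),\tag{11}$$

where the last step uses (9).

We make $u$ a centre with spokes $J_u:=J$ and weights $w$. Every other plain endpoint of an edge in $J$ becomes secured. Since $u$ was plain, all edges of $J$ were halved, so the spokes of other centres are not affected.

It remains to check the conditions. As $u$ is a candidate, (9) shows that the newly secured vertices were light, so (C1) holds. No edge of $J$ has a plain endpoint any more, so (C2) holds. By (10) and (11), we have $w(J\setminus\{e\})\,\sigma<\sigma$ for every $e\in J$. This gives (C3), and since $|J|\ge2$, it also shows that all weights are below $1$.

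The inequalities (4) at $u$ follow from $\sigma>0$ and (11). Finally, by (11), the payment of each edge $uv\in J$ to $v$ increases by at least $\eta$, and no payment to a vertex other than $u$ decreases. Hence (3) holds at all secured vertices, old and new. $\square$

### 3.3 The Algorithm and Its Consequences

The four lemmas together give the main result.

*Proof of Theorem 1.* Start with the configuration in which all edges are free and halved and all unfinished vertices are plain. Its polytope contains $P_\varepsilon$. While $F\neq\emptyset$, repeat the following steps.

1. Compute an extreme point $x$ of $Q$ that minimises $c^\top x$.
2. If one of the rules (R1)–(R3) applies, apply the first such rule.
3. Otherwise, take a candidate, which exists by Lemma 6, and make it a centre by Lemma 7.

By Lemmas 5 and 7, the point $x$ lies in the polytope of the next configuration. So $Q$ stays non-empty, and the optimal value never increases. On termination, Lemma 4 shows that $T:=E_1$ is a basis with the required degrees, and $c(T)\le\min_{x\in P_\varepsilon}c^\top x$.

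A vertex that stops being plain never becomes plain again, so step 3 is executed at most $|V|$ times. This creates at most $4|V|$ spokes in total. Each application of (R1) or (R2) removes at least one spoke, and (R3) is applied at most $|E|$ times. Thus there are at most $|E|+5|V|$ iterations.

A centre starts with at most four spokes and always has at least two. So each weight is rescaled at most twice, and all weights belong to a fixed finite set of rationals. Hence the constraints (2)–(4) have polynomial encoding length throughout, and each iteration takes polynomial time.

Finally, suppose that some $x\in P_\varepsilon$ is not in the convex hull of the bases with degrees at most $d+1$. Then there is a rational cost vector $c$ with $c^\top x<c(T)$ for all such bases $T$, contradicting what we have just proved. $\square$

*Proof of Corollary 2.* Theorem 1, applied to the graphic matroid, gives a tree with the required degrees and cost at most $\mathrm{LP}(d+\varepsilon)$. The function $t\mapsto\mathrm{LP}(d+t)$ is convex and non-increasing on $[0,\infty)$, and convexity yields the stated bound. If $\mathrm{LP}(d+1)=\mathrm{LP}(d)$, then this function is constant, and for large $t$ its value is the cost of a minimum spanning tree. The last claim follows from $\mathrm{LP}\le\mathrm{OPT}$. $\square$

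*Proof of Corollary 3.* If $G$ has $k$ edge-disjoint spanning trees, their average $x$ satisfies $x(\delta(v))\le\deg_G(v)/k$, and (1) gives the claim.

If $G$ is $k$-edge-connected, replace each edge by two opposite arcs and fix a root. Every non-empty vertex set that avoids the root is entered by at least $k$ arcs. By Edmonds' branching theorem [8], there are $k$ arc-disjoint spanning arborescences with this root. Together, they use at most $k$ arcs entering a vertex $v$ and at most $\deg_G(v)$ arcs leaving it. The average $x$ of their underlying spanning trees thus satisfies $x(\delta(v))\le\deg_G(v)/k+1$, and we apply (1) again. $\square$

## 4 Final Remarks

We have not optimised the constant $\frac1{80}$, and we do not determine its best value. For general matroids, it cannot exceed $\frac12$. To see this, take a cycle with edges $e_1,e_2,e_3,e_4$ in this order, and two disjoint edges $f_1,f_2$ away from the cycle. Let the bases consist of one edge from $\{e_1,e_3,f_1\}$ and one from $\{e_2,e_4,f_2\}$. Set $d=0$ on the cycle and $d=1$ elsewhere. For $\alpha\in(\frac12,1]$, the point with $x(e_i)=\alpha/2$ and $x(f_j)=1-\alpha$ lies in $P(M)$ and has degrees at most $d+\alpha$. It puts weight $2\alpha>1$ on the cycle, whereas a basis with degrees at most $d+1$ contains at most one edge of the cycle.

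Our argument treats upper degree bounds only. Singh and Lau [15] also handle simultaneous lower and upper bounds for spanning trees, with a violation of one unit on either side. We leave open whether their two-sided theorem likewise tolerates a constant fractional error.

## References

[1] N. Bansal, R. Khandekar, and V. Nagarajan. Additive guarantees for degree-bounded directed network design. *SIAM Journal on Computing*, 39(4):1413–1431, 2009.

[2] D. Bednarchak and M. Helm. A note on the Beck–Fiala theorem. *Combinatorica*, 17(1):147–149, 1997.

[3] S. Bhattacharya, E. Farokhnejad, T. Saranurak, and H. Wang. Faster algorithms for minimum degree spanning tree. arXiv:2607.11413, 2026.

[4] B. Bukh. An improvement of the Beck–Fiala theorem. *Combinatorics, Probability and Computing*, 25(3):380–398, 2016.

[5] C. Chekuri, K. Quanrud, and M. R. Torres. Fast approximation algorithms for bounded degree and crossing spanning tree problems. arXiv:2011.03194, 2020.

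[6] S. Chestnut, M. Nägele, and R. Zenklusen. Refuting a conjecture of Goemans on bounded degree spanning trees. *Operations Research Letters*, 44(6):766–771, 2016.

[7] W. H. Cunningham. Testing membership in matroid polyhedra. *Journal of Combinatorial Theory, Series B*, 36(2):161–188, 1984.

[8] J. Edmonds. Edge-disjoint branchings. In R. Rustin, editor, *Combinatorial Algorithms*, pages 91–96. Algorithmics Press, 1973.

[9] M. Fürer and B. Raghavachari. Approximating the minimum-degree Steiner tree to within one of optimal. *Journal of Algorithms*, 17(3):409–423, 1994.

[10] M. X. Goemans. Minimum bounded degree spanning trees. In *47th Annual IEEE Symposium on Foundations of Computer Science*, pages 273–282, 2006.

[11] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[12] M. Hasanvand. Spanning trees and spanning Eulerian subgraphs with small degrees. *Discrete Mathematics*, 338(8):1317–1321, 2015.

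[13] T. Király, L. C. Lau, and M. Singh. Degree bounded matroids and submodular flows. *Combinatorica*, 32(6):703–720, 2012.

[14] A. Linhares, N. Olver, C. Swamy, and R. Zenklusen. Approximate multi-matroid intersection via iterative refinement. arXiv:1811.09027, 2018.

[15] M. Singh and L. C. Lau. Approximating minimum bounded degree spanning trees to within one of optimal. In *39th Annual ACM Symposium on Theory of Computing*, pages 661–670, 2007.

[16] R. Zenklusen. Matroidal degree-bounded minimum spanning trees. In *23rd Annual ACM-SIAM Symposium on Discrete Algorithms*, pages 1512–1521, 2012.
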